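\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Eg}{\mathcal E_{\mathrm{gate}}}
\newcommand{\Em}{\mathcal E_{\mathrm{mon}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\TV}{TV}

\title{The Limits of Epistemic Filtering: A Sharp Jury Theorem for Correlated, Self-Selecting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a majority of self-selected voters finds the truth. Each of $N$ agents answers $n$ calibration questions and then decides privately whether to vote. The agents may be correlated, and most of them may be worse than chance. Let $\gamma^2$ bound the mean of $(2p_i-1)_+^2$ from below, where $p_i$ is the competence of agent $i$, and let $\Lambda$ bound the eigenvalues of the agents' correlation matrix. As $\gamma\to0$, a jury theorem holds for all such pools under three conditions, each of which is necessary: $N\gamma^2/\Lambda\to\infty$, $N\gamma^3\to\infty$, and $n$ exceeds an explicit horizon $n_*$. The transition at $n_*$ is sharp. With $(1+\varepsilon)n_*$ rounds, a confidence gate is correct with probability tending to one. With $(1-\varepsilon)n_*$ rounds, no monotone voting rule asymptotically beats a coin in the worst case, even if it sees every agent's record. When $\gamma\log N\to0$, we have $n_*\approx0.061/(\gamma^2\log(N\gamma^2/\Lambda))$. The condition $N\gamma^3\to\infty$ is the only one that a central planner can avoid. We also find the exact threshold for each fixed $n$ and, for independent agents, the optimal order of the error exponent.
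\end{abstract}

\section{Introduction}

A group that cannot identify its experts can ask its members to identify themselves. Karge \cite{Karge} formalized this idea as \emph{epistemic filtering}: agents estimate their own reliability from feedback, and only the confident ones vote. He bounded the error of the resulting majority and studied its convergence for independent agents whose average competence exceeds $1/2$. Under those assumptions, however, the majority also converges when everybody votes. The case for filtering rests on what it achieves when they fail, and \cite{Karge} leaves both correlated agents and tighter error bounds to future work.

\paragraph{The Condorcet Jury Theorem.}
The classical \emph{Condorcet Jury Theorem} (CJT) \cite{Condorcet} derives the asymptotic infallibility of majorities from two premises, competence and independence. We ask how far calibration can replace the first premise when the second holds only approximately.

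\subsection{Our Voting Framework: Filtering an Unknown Pool}

There are $N$ agents, who answer the same $n$ calibration tasks and then one final task. The designer of the gate knows two things about them. Their \emph{strength}, the root mean square of $(2p_i-1)_+$, is at least $\gamma$. The eigenvalues of their correlation matrix are at most $\Lambda$. The competence may sit in a few experts or be spread over a crowd, and the other agents may be arbitrarily misleading.

Our main result, Theorem \ref{main}, says that for $\gamma\to0$ filtering succeeds on every such pool exactly when
\[
I:=\frac{N\gamma^2}{\Lambda}\to\infty,\qquad N\gamma^3\to\infty,\qquad n>n_*,
\]
up to a factor $1\pm\varepsilon$ in the last condition. The critical horizon $n_*$ is given in \eqref{nstar}. With a universal constant $c_*\approx0.349$, it satisfies
\[
n_*\sim\frac{c_*^2}{2\gamma^2\log I}\quad\text{if }\gamma\log I\to0,
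\qquad
n_*=\frac{c_*}{\gamma}\quad\text{if }I\ge2^{c_*/\gamma}.
\]
In all cases $n_*=o(\gamma^{-2})$. So the group becomes reliable before an agent with $2p_i-1=\gamma$ can distinguish its own record from that of a coin.

\begin{example}
Let each agent independently have competence $0.55$ with probability $0.1$ and competence $0.49$ otherwise, and let the agents answer independently. The mean competence is $0.496$, so a large unfiltered majority is almost always wrong. An agent needs hundreds of rounds to learn its type. By Theorem \ref{fixed}, the group needs exactly six. After five rounds no monotone rule beats a coin, whatever $N$ is. After six, the majority of the agents with a perfect record is correct with probability tending to one.
\end{example}

\subsection{Related Work}

\paragraph{Generalizations of the Condorcet Jury Theorem.}
Owen, Grofman and Feld \cite{Owen} allow heterogeneous competence, and Berend and Paroush \cite{BP} characterize when the majority of independent voters converges. Ladha \cite{Ladha} and Pivato \cite{Pivato} bound average correlations, and Karge \cite{Karge2} relates correlations to the influence of an opinion leader. These results concern a fixed electorate. With shared calibration tasks, the decisions to participate are correlated as well.

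\paragraph{Weighted Voting.}
For known competences, the optimal rule is the weighted majority of Nitzan and Paroush \cite{NP}. Berend and Kontorovich \cite{BK} determine its error exponent up to constants, and give sufficient conditions for consistency when the competences of independent agents are estimated. One of their rules needs a single calibration round if $N^{-1/2}\sum_i(p_i-1/2)^2\to\infty$, but it counts agents with poor records \emph{against} their answers, which abstention cannot do. Gao and Zhou \cite{GZ} show that simple majority needs more than $\sqrt N$ experts to overcome a crowd of guessers, that is, $N\gamma^4\to\infty$. Optimal weights need only $N\gamma^2\to\infty$. Our condition $N\gamma^3\to\infty$ places self-selection between the two.

\paragraph{Abstention and Delegation.}
In the strategic models of Feddersen and Pesendorfer \cite{FP} and McMurray \cite{McMurray}, voters know their own expertise and its distribution in the electorate. Strnad \cite{Strnad} studies voters who know their competence and may cast part of their votes. Our agents know neither their competence nor its distribution, and their votes are indivisible. Kahng, Mackenzie and Procaccia \cite{KMP} show that local delegation cannot sometimes gain without sometimes doing harm. Proposition \ref{crowd} gives a related trade-off for abstention.

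\paragraph{Contributions.}
We prove (1) an exact jury theorem for each fixed calibration horizon; (2) a sharp jury theorem in all four parameters $N,n,\gamma,\Lambda$, which shows that private gates need no more calibration than the best centralized monotone rule; and (3) a bound on collective hallucination whose exponent has optimal order.

\subsection{Motivational Scenario}

Kalai et al.\ \cite{Kalai} propose confidence targets as a remedy for hallucination in language models, and \cite{Karge} applies this idea to ensembles. An ensemble often contains many near-copies of each model. Under a common threshold, the copies enter the electorate together and then err together. We show that a common deterministic threshold requires $N\gamma^3/\Lambda\to\infty$. If each agent instead draws its threshold at random, it suffices that $N\gamma^3$ and $N\gamma^2/\Lambda$ diverge. A group of copies then acts as a single voter with an adjustable weight.

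\section{Preliminaries}

\paragraph{The Formal Voting Framework.}
There are $T=n+1$ rounds, with $n\ge1$. In round $t$ the truth is $\Omega_t\in\{\pm1\}$ and agent $i$ privately answers $X_{i,t}\in\{\pm1\}$. Thus $Y_{i,t}=X_{i,t}\Omega_t$ equals $+1$ when the answer is correct. A \emph{pool} is a probability law on $\{\pm1\}^N$. The vectors $Y_t=(Y_{i,t})_{i\le N}$ are independent draws from this law, and are independent of the truths. The final truth $\Omega_T$ is a fair coin, independent of the earlier ones.

The \emph{edge} of agent $i$ is $\delta_i=\EE Y_{i,t}=2p_i-1$. Its \emph{record} is $R_i=(Y_{i,t})_{t\le n}$ and its \emph{score} is $S_i=\sum_{t\le n}Y_{i,t}$. We write $\PP_\delta$ and $\EE_\delta$ for the law of the record $R$ and score $S$ of one agent with edge $\delta$. Logarithms are natural, and $x_+=\max\{x,0\}$.

\paragraph{Strength and Correlation.}
\begin{definition}
For $0<\gamma\le1\le\Lambda\le N$, a pool has \emph{strength at least} $\gamma$ if $\frac1N\sum_i(\delta_i)_+^2\ge\gamma^2$. It is \emph{$\Lambda$-correlated} if
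\[
\Var\Big(\sum_iv_iY_{i,t}\Big)\le\Lambda\sum_iv_i^2\Var(Y_{i,t})\qquad\text{for all }v\in\mathbb R^N.
\]
The pools with both properties form the class $\mathcal P(N,\gamma,\Lambda)$.
\end{definition}

Independent agents are $1$-correlated. Independent blocks of at most $\Lambda$ agents are $\Lambda$-correlated, by Cauchy--Schwarz. Strength measures what a fully informed planner could use: by Chebyshev's inequality, the weights $(\delta_i)_+$ give error at most $1/I$.

A bound on the \emph{average} correlation would not suffice. If half of the agents copy one source of edge $1/2$ and the other half negate it, the average pairwise correlation is negative, yet no rule has accuracy above $3/4$.

\paragraph{Gates.}
A \emph{gate} for agent $i$ is a function $g_i:\{\pm1\}^n\to[0,1]$. Using a private coin, the agent publishes its final answer ($D_i=1$) with probability $g_i(R_i)$ and otherwise abstains ($D_i=0$). The net vote for the truth is
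\[
W=\sum_iD_iY_{i,T}.
\]
Ties are broken by a fair coin. Our upper bounds control $\PP(W\le0)$, so they also hold when ties count as errors.

In \cite{Karge}, an agent publishes if its confidence, an upper tail probability of its Beta posterior, exceeds a threshold $\tau_i$. This confidence is a strictly increasing function $\mathcal C(S_i)$ of the score. Hence any gate $g$ that is a nondecreasing function of the score is such a \emph{Beta gate}, with thresholds drawn independently so that $\PP(\tau_i<\mathcal C(k))=g(k)$ for each score $k$. All gates that we construct have this form.

\paragraph{Monotone Rules.}
A \emph{monotone rule} sees all records and all final answers. It outputs $+1$ with a probability that is nondecreasing in each final answer. Gated majorities are monotone rules. So is any procedure that uses the records to appoint a committee or to assign nonnegative weights.

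\paragraph{Framework Summary.}
Let $\Eg$ be the infimum, over gates $g_1,\dots,g_N$, of the worst error probability on $\mathcal P(N,\gamma,\Lambda)$. Define $\Em$ in the same way for monotone rules. Then $\Em\le\Eg\le1/2$. Both are nonincreasing in $n$, since surplus rounds can be ignored.

\section{Probabilistic Modeling of Correlated Calibration}

This section provides one tool for upper bounds and one for lower bounds.

\paragraph{Mean and Variance of the Final Vote.}
Suppose that all agents use the same gate $g$, and put
\[
q(\delta)=\EE_\delta\,g(R),\qquad r(\delta)=\EE_\delta\,g(R)^2,\qquad M=\sum_i\delta_iq(\delta_i).
\]
Let $\widetilde W=\sum_ig(R_i)Y_{i,T}$ be the net vote of the monotone rule that uses the numbers $g(R_i)$ as weights. The next lemma shows that calibration does not amplify correlation. Its core is a known tensorization property of maximal correlation, due to Witsenhausen \cite{Wit} for two variables and to Beigi and Gohari \cite{BG} for many. We give a direct proof.

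\begin{lemma}\label{variance}
For a $\Lambda$-correlated pool, $\EE W=\EE\widetilde W=M$, and
\[
\Var\widetilde W\le\Lambda\sum_ir(\delta_i),\qquad \Var W\le\Var\widetilde W+\sum_iq(\delta_i).
\]
\end{lemma}

\begin{proof}
The means follow from the independence of the rounds. Let $F_i=g(R_i)Y_{i,T}$ and $\mathcal H_t=\sigma(Y_1,\dots,Y_t)$. The Doob martingale $\EE[F_i\mid\mathcal H_t]$ is a function of $Y_{i,1},\dots,Y_{i,t}$. Since $Y_{i,t}$ is binary, its increment at time $t$ has the form $\Delta_{i,t}=v_{i,t}(Y_{i,t}-\delta_i)$ with $\mathcal H_{t-1}$-measurable $v_{i,t}$. Conditioning on $\mathcal H_{t-1}$ gives $\EE(\sum_i\Delta_{i,t})^2\le\Lambda\sum_i\EE\Delta_{i,t}^2$. Summing over $t$, we obtain $\Var\widetilde W\le\Lambda\sum_i\Var F_i\le\Lambda\sum_ir(\delta_i)$. Finally, given $\mathcal H_T$, the vote $W$ has mean $\widetilde W$ and variance at most $\sum_ig(R_i)$.
\end{proof}

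\paragraph{What a Monotone Rule Can Use.}
Le Cam's inequality \cite[Lemma 2.3]{Tsy} states that two discrete laws with affinity $B=\sum_w\sqrt{P(w)P'(w)}$ have total variation distance $\TV(P,P')\le\sqrt{1-B^2}$. Accordingly, define
\[
\psi(x)=\tfrac12\big(1-\sqrt{1-e^{-x}}\big),\qquad x\ge0.
\]
This function is convex and decreasing, with $\psi(0)=1/2$ and $\psi(x)\ge e^{-x}/4$.

\begin{lemma}\label{bayes}
Split the agents into $m$ independent blocks whose members always answer identically. Draw the edges of the blocks independently from a law $\mu$. Let $\hat\delta$ be the posterior mean of a block's edge given its record, and suppose that $\hat\delta\le1/2$ almost surely. Then every monotone rule has error at least $\psi(2m\,\EE\hat\delta_+^2)$, on average over the draw.
\end{lemma}

\begin{proof}
Condition on all records. The blocks' final correctness signs $Z_1,\dots,Z_m$ are then independent with means $\hat\delta_j$. If $f$ is the probability of output $+1$ as a function of the blocks' answers, the success probability is $\frac12\EE[1+f(Z)-f(-Z)]$. The integrand is nondecreasing in $Z$, so raising each mean to $(\hat\delta_j)_+$ can only help. After this change, the laws of $Z$ and $-Z$ have squared affinity
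\[
\prod_j\big(1-(\hat\delta_j)_+^2\big)\ge\exp\Big(-2\sum_j(\hat\delta_j)_+^2\Big).
\]
By Le Cam's inequality, the conditional error is at least $\psi(2\sum_j(\hat\delta_j)_+^2)$. Jensen's inequality finishes the proof.
\end{proof}

\section{Derivation of Sharp Accuracy Guarantees}

\subsection{A Fixed Calibration Horizon}

We begin in the regime of \cite{Karge}, where $n$ is fixed and $N\to\infty$. The \emph{perfect-record gate} publishes exactly when $S=n$. Put
\[
w_n=\frac{n^n}{(n+1)^{n+1}},\qquad
\gamma_n^2=\max_{0\le\delta\le1}\frac{\delta^2}{1+\delta(1+\delta)^n/w_n}.
\]
For instance, $\gamma_1=1/3$ and $\gamma_2=1/\sqrt{28}$.

\begin{theorem}\label{fixed}
Fix $n$ and $\gamma$, and let $N\to\infty$ with $\Lambda=o(N)$.
\begin{enumerate}
\item[(a)] On $\Lambda$-correlated pools with $\liminf\frac1N\sum_i\delta_i(1+\delta_i)^n>0$, the error of the perfect-record gate tends to $0$.
\item[(b)] If the edges of independent agents are drawn independently from a law $\mu$ with $\int\delta(1+\delta)^n\,d\mu\le0$, every monotone rule has average error at least $1/2$, for every $N$.
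\item[(c)] If $\gamma>\gamma_n$, then $\Eg\to0$. If $\gamma<\gamma_n$, then $\Em\to1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $q(\delta)=2^{-n}(1+\delta)^n$, so $M$ grows linearly in $N$. Lemma \ref{variance} gives $\Var W\le(1+\Lambda)N$, and Chebyshev's inequality applies.

(b) After $k$ correct answers, $\hat\delta$ has the sign of $\int\delta(1+\delta)^k(1-\delta)^{n-k}d\mu$. For either sign of $\delta$, the integrand is at most $\delta(1+\delta)^n$. So $\hat\delta\le0$, and Lemma \ref{bayes} applies with $m=N$.

(c) The minimum of $\delta(1+\delta)^n$ on $[-1,0]$ is $-w_n$, attained at $-1/(n+1)$. With the definition of $\gamma_n$, this gives $\delta(1+\delta)^n\ge w_n(\delta_+^2/\gamma_n^2-1)$ on $[-1,1]$. For $\gamma>\gamma_n$, the argument of (a) therefore applies uniformly on $\mathcal P(N,\gamma,\Lambda)$.

Now let $d$ attain the maximum defining $\gamma_n$. Let $\mu$ put mass $\gamma_n^2/d^2$ on $d$ and the rest on $-1/(n+1)$. Then $\int\delta(1+\delta)^nd\mu=0$ and $\int\delta_+^2d\mu=\gamma_n^2$. For $\gamma<\gamma_n$, the random pool of (b) lies in $\mathcal P(N,\gamma,\Lambda)$ with probability tending to one. Hence $\Em\ge1/2-o(1)$.
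\end{proof}

It matters that the agents in (a) share one gate. Let $n=2$. Suppose that half of the agents have $p_i=0.75$ and require a perfect record, while the others have $p_i=0.35$ and always publish. The average competence is $0.55$ and the gates are uniformly nondegenerate in the sense of \cite{Karge}, but $\EE W=\frac N2(0.5\cdot0.75^2-0.3)<0$. The convergence theorem of \cite{Karge} should therefore be read with a common gate. It then follows from $\delta q(\delta)\ge\delta q(0)$.

\subsection{The General Jury Theorem}

The perfect-record gate discards almost every voter when $n$ is large. We now treat electorates that cannot afford this. Substituting $\delta=x/n$ in the definition of $\gamma_n$ leads to the constant
\[
c_*^2=\max_{x\ge0}\frac{x^2}{1+xe^{x+1}}.
\]
The maximizer $x_*\approx1.189$ solves $x(x-1)e^{x+1}=2$, and $c_*\approx0.349$. Taking $x=1$ shows that $c_*>1/3$. Since $xe^x\ge-1/e$, we have
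\begin{equation}\label{key}
xe^x\ \ge\ \ell(x):=\frac{x_+^2-c_*^2}{e\,c_*^2}\qquad\text{for all }x\in\mathbb R.
\end{equation}

For a real cutoff $1\le s\le n$, we use the gate
\begin{equation}\label{gate}
g(S)=\one\{S\ge s\}\max\Big\{h,\frac Sn\Big\},\qquad
h=\min\Big\{\frac1\Lambda,\frac1{20s\pi}\Big\},
\end{equation}
where $\pi=\PP_{1/(3s)}(S\ge s)$. An agent that reaches the cutoff votes with probability equal to its empirical edge, or with probability $h$ if that is larger.

\begin{proposition}\label{upper}
For every $\eta>0$ there is $C\ge1$ with the following property. Suppose that $C\sqrt n\le s\le n$ and $s\gamma\ge(1+\eta)c_*$, and let $\pi_0=\PP_0(S\ge s)$. On every pool in $\mathcal P(N,\gamma,\Lambda)$, the gate \eqref{gate} satisfies
\[
\PP(\widetilde W\le0)\le\frac{C\Lambda s^2}{N\pi_0},\qquad
\PP(W\le0)\le\frac{C\Lambda s^2}{N\pi_0}+\frac{Cs^3}N.
\]
If the agents are independent and $\Lambda=1$, then also
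\[
\PP(W\le0)\le\exp\Big(-\frac N{Cs^2}\min\Big\{\pi_0,\frac1s\Big\}\Big).
\]
\end{proposition}

\textbf{Proof Sketch.}
The cutoff makes the publication probability grow at least like $e^{s\delta}$ for small edges. By \eqref{key}, the expected vote is then positive once $s\gamma>c_*$. The factor $S/n$ favors experts over the crowd, and $h$ is small enough to keep correlated agents from entering together. The full proof is in Appendix \ref{upperproof}.

\medskip
The term $s^3/N$ arises because votes are indivisible. It cannot be removed, because no choice of gates serves both a weak crowd and a small panel of experts.

\begin{proposition}\label{crowd}
Let $0<\delta\le1/8$ and $1\le k\le N$. Take any gates, where each agent may even use the true value of its own edge. Then the error is at least $(1-4\delta)\psi(41k\delta)$ on some pool of independent agents of one of two kinds:
\begin{enumerate}
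\item[(A)] every edge equals $\delta$;
\item[(B)] $k$ edges equal $1$ and all others lie in $\{0,\delta\}$.
\end{enumerate}
\end{proposition}

\textbf{Proof Sketch.}
If fewer than about $k/\delta$ agents of edge $\delta$ would vote, their majority is unreliable in pool (A). Otherwise, choose a pool (B) in which about $k/\delta$ of them vote. Their noise, of order $\sqrt{k/\delta}$, then competes with a total margin of order $k$. The full proof is in Appendix \ref{crowdproof}.

\paragraph{The Critical Horizon.}
For $0\le x\le1$, the relative entropy of a sign with mean $x$ from a fair sign is
\[
H(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.
\]
Thus $H(x)/x^2$ increases from $1/2$ to $\log2$. For $I>1$, define
\begin{equation}\label{nstar}
a=\frac{c_*}\gamma,\qquad n_*=n_*(\gamma,I)=\min\{\nu\in[a,\infty):\ \nu H(a/\nu)\le\log I\}.
\end{equation}
The function $\nu H(a/\nu)$ is continuous and decreases to $0$. Hence $n_*H(a/n_*)=\log I$ whenever $n_*>a$, and
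\begin{equation}\label{nbounds}
\max\Big\{a,\frac{a^2}{2\log I}\Big\}\le n_*\le\max\Big\{a,\frac{a^2\log2}{\log I}\Big\}.
\end{equation}
If $\gamma\log I\to0$, then $a/n_*\to0$, and so $n_*\sim a^2/(2\log I)$. Intuitively, the cutoff must exceed $a$, and $n_*$ rounds are needed before enough agents reach it.

\begin{theorem}[Sharp Jury Theorem]\label{main}
Fix $\varepsilon\in(0,1)$. Consider any sequence of parameters $(N,n,\gamma,\Lambda)$ with $\gamma\to0$, and let $I=N\gamma^2/\Lambda$.
\begin{enumerate}
\item[(a)] If $I\to\infty$ and $n\ge(1+\varepsilon)n_*$, then $\Em\to0$. If also $N\gamma^3\to\infty$, then $\Eg\to0$.
\item[(b)] If $I\to\infty$ and $n\le(1-\varepsilon)n_*$, then $\Em\to1/2$, and hence $\Eg\to1/2$.
\item[(c)] For every $n$ and every $\gamma\le1/8$,
\[
\Em\ge\psi(6I),\qquad \Eg\ge(1-4\gamma)\,\psi\big(41(N\gamma^3+\gamma)\big).
\]
In particular, $\Eg\to0$ requires both $I\to\infty$ and $N\gamma^3\to\infty$, and $\Eg\to1/2$ if either quantity tends to $0$.
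\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b), inequality \eqref{nbounds} gives $n_*\to\infty$ and $n_*=o(a^2)$.

\smallskip
(a) We may assume that $n=\lceil(1+\varepsilon)n_*\rceil$. Put
\[
\beta=(1+\varepsilon)^{1/8},\qquad\lambda=n/n_*\ge\beta^8,\qquad s=\beta a,\qquad\sigma=\beta s/n.
\]
Then $s^2/n\to\infty$. Moreover $\sigma=(\beta^2/\lambda)(a/n_*)<a/n_*\le1$, so $s<n$. Since $H(x)/x^2$ is increasing,
\[
nH(\sigma)\le\frac{\beta^4}\lambda\,n_*H(a/n_*)\le\beta^{-4}\log I.
\]
Under $\PP_\sigma$ the score has mean $\beta s$ and variance at most $n$, so $\PP_\sigma(S\ge s)\to1$. The data processing inequality for relative entropy gives
\[
nH(\sigma)\ge\PP_\sigma(S\ge s)\log(1/\pi_0)-\log2.
\]
Therefore $\log(1/\pi_0)\le(\beta^{-4}+o(1))\log I$, and
\begin{equation}\label{enough}
I\pi_0\to\infty.
\end{equation}
Apply Proposition \ref{upper} with $\eta=\beta-1$. It yields $\Em=O(1/(I\pi_0))$ and $\Eg=O(1/(I\pi_0)+1/(N\gamma^3))$.

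\smallskip
(b) Now put
\[
\beta=(1-\varepsilon)^{1/8},\qquad\lambda=n/n_*\le\beta^8,\qquad s=\beta a,\qquad\sigma=\beta s/n.
\]
We apply Lemma \ref{bayes} with $m=\lceil N/\lfloor\Lambda\rfloor\rceil\le3N/\Lambda$ blocks of size at most $\Lambda$. A block has edge $d=x_*/s$ with probability $\rho=1/(1+x_*e^{x_*+1})$, and edge $-1/s$ otherwise. The fraction of agents with edge $d$ has mean $\rho$ and variance at most $\Lambda/N\to0$. Since $\rho d^2=c_*^2/s^2=\gamma^2/\beta^2$, the pool lies in $\mathcal P(N,\gamma,\Lambda)$ with probability tending to one. It remains to show that $m\,\EE\hat\delta_+^2\to0$.

For a record with score $S$, the likelihood ratio $L$ of edge $d$ against edge $-1/s$ satisfies
\[
\log L=\frac n2\log\frac{1-x_*^2/s^2}{1-1/s^2}+S\Big(\artanh\frac{x_*}s+\artanh\frac1s\Big).
\]
We have $\hat\delta>0$ exactly when $L>(1-\rho)/(\rho x_*)=e^{x_*+1}$. The first term of $\log L$ is negative because $x_*>1$, and the coefficient of $S$ is $(1+o(1))(x_*+1)/s$. So eventually $\hat\delta>0$ implies $S\ge\beta s=n\sigma$.

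If $\sigma>1$, this is impossible and $\hat\delta_+=0$. If $\sigma\le1$, then $a/n_*=\lambda\sigma/\beta^2<\sigma\le1$. Hence $n_*>a$, and
\[
nH(\sigma)\ge\frac{\beta^4}\lambda\,n_*H(a/n_*)\ge\beta^{-4}\log I.
\]
Also $d/\sigma=O(n/a^2)\to0$, so the Chernoff bound applies. Together with $\log(1+y)\le y$, it gives
\begin{align*}
\PP_d(S\ge n\sigma)&\le\exp\Big(-nH(\sigma)+n\tfrac{1+\sigma}2\log(1+d)+n\tfrac{1-\sigma}2\log(1-d)\Big)\\
&\le\exp(-nH(\sigma)+n\sigma d)\le e^{x_*}I^{-1/\beta^4}.
\end{align*}
The probability under edge $-1/s$ is smaller. As $\hat\delta\le d=O(\gamma)$, we conclude that $m\,\EE\hat\delta_+^2=O(I^{1-1/\beta^4})\to0$.

\smallskip
(c) For the first bound, use the same blocks in Lemma \ref{bayes} and give each of them edge $\gamma$. For the second, apply Proposition \ref{crowd} with $\delta=\gamma$ and $k=\lceil N\gamma^2\rceil$. Pools of both kinds then belong to $\mathcal P(N,\gamma,1)$.
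\end{proof}

Proposition \ref{crowd} has two further consequences. First, suppose that $\Lambda$ is an integer dividing $N$. On blocks of $\Lambda$ identical agents, a common deterministic gate acts as a gate for $N/\Lambda$ independent agents. It therefore needs $N\gamma^3/\Lambda\to\infty$, as claimed in the introduction. Second, take $k=\lceil N^{0.4}\rceil$ and $\delta=N^{-0.45}$. Gates that succeed on all independent pools of strength $N^{-0.3}$ succeed on all pools of kind (B). Their error on pool (A) then tends to $1/2$, although the unfiltered majority of that pool is asymptotically correct.

As in \cite{Karge}, a \emph{collective hallucination} is the verdict $+1$ when $\Omega_T=-1$. The law of $W$ does not depend on the truth, so the conditional probability of this event is the error probability of the gate.

\begin{corollary}[Optimal Collective Hallucination Bound]\label{hall}
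For every $\varepsilon\in(0,1)$ there are $C,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$ and $n\ge(1+\varepsilon)c_*^2/(2\gamma^2\log(1/\gamma))$. For every $N$, the smallest hallucination probability that gates can guarantee on independent pools of strength at least $\gamma$ lies between
\[
\tfrac15e^{-41N\gamma^3}\qquad\text{and}\qquad e^{-N\gamma^3/C}.
\]
\end{corollary}

\begin{proof}
The second bound in Theorem \ref{main}(c) uses only independent pools, and $\psi(x)\ge e^{-x}/4$. This gives the lower bound for small $\gamma$. For the upper bound, note that $n\ge(1+\varepsilon/2)\,n_*(\gamma,1/\gamma)$ for small $\gamma$. The derivation of \eqref{enough} uses only $\gamma\to0$ and $I\to\infty$, so we may run it with $1/\gamma$ in place of $I$ and $\varepsilon/2$ in place of $\varepsilon$. It provides a cutoff $s=\beta c_*/\gamma$ with $\pi_0\ge\gamma$. Now apply the last bound of Proposition \ref{upper}.
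\end{proof}

For comparison, on a pool of $N\gamma^2$ infallible agents among guessers, the exponent in the Azuma--Hoeffding bound of \cite{Karge} is at most $N\gamma^4/8$, for every gate and horizon.

\section{Summary and Future Work}

Calibrated abstention supports a jury theorem without average competence and without independence. It tolerates as much correlation as the best centralized monotone rule, and it needs the same number of calibration rounds to first order. Its one additional requirement is $N\gamma^3\to\infty$.

Three questions remain. An opinion leader of fixed influence makes $\Lambda$ proportional to $N$, and a positive result in that case must use more than the largest eigenvalue. Proposition \ref{crowd} assumes private records and private coins, so it is natural to ask how much communication removes the condition $N\gamma^3\to\infty$. Finally, we have not determined the constant in the exponent of Corollary \ref{hall}.

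\appendix
\section{Appendix}

\subsection{Proof for Proposition \ref{upper}.}\label{upperproof}

Let $u=s^2/n$. Then $u\le s$, and by the choice of $C$ we may assume that $u$ is large in terms of $\eta$. The notation $O(\cdot)$ hides absolute constants, and $\lesssim$ hides constants depending only on $\eta$. Put $\theta=1/(3s)$ and $b=q(\theta)$. By \eqref{gate},
\begin{equation}\label{blower}
b\ge\pi\max\{h,s/n\},\qquad \pi=\PP_\theta(S\ge s)\ge\pi_0>0.
\end{equation}

\smallskip
\textit{Step 1: Three Preliminary Estimates.}
As $n\theta\le\sqrt n$, we have $\EE_\theta S^4=O(n^2)$. Hence
\begin{equation}\label{bupper}
sb\le sh\pi+\frac sn\EE_\theta[S\one\{S\ge s\}]\le\frac1{20}+\frac{\EE_\theta S^4}{ns^2}\le\frac1{20}+O(1/u)\le\frac1{10}.
\end{equation}
By Chebyshev's inequality,
\begin{equation}\label{pass}
\PP_\delta(S\ge s)\ge1-1/u\ge1/2\qquad\text{for }2s/n\le\delta\le1.
\end{equation}
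Let $\sigma=\min\{1,2s/n\}$, so that $\PP_\sigma(S\ge s)\ge1/2$. The likelihood ratio of $\PP_\sigma$ to $\PP_0$ has second moment $(1+\sigma^2)^n\le e^{4u}$ under $\PP_0$. By Cauchy--Schwarz,
\begin{equation}\label{crude}
e^{-4u}\le4\pi_0\le4\pi.
\end{equation}

\smallskip
\textit{Step 2: The Shape of the Publication Probability.}
Define $Q(x)=e^{1/3}q(x/s)/b$ for $|x|\le s$. It is nondecreasing because $g$ is. We claim that
\begin{equation}\label{shape}
xQ(x)\ge\ell(x)-O(1/u)\qquad\text{for all }|x|\le s.
\end{equation}
The gate vanishes unless $S\ge s$. So for $-1<\delta<s/n$,
\[
q'(\delta)=\frac{\EE_\delta[g(S)(S-n\delta)]}{1-\delta^2}\ge(s-n\delta)q(\delta).
\]
Equivalently, $(\log Q)'(x)\ge1-x/u$ for $-s<x<u$. Integrating from $\log Q(1/3)=1/3$ in both directions gives
\begin{equation}\label{tilt}
Q(x)\le e^{x+1/u}\quad(x\le0),\qquad Q(x)\ge e^{x-x^2/(2u)}\quad(1/3\le x\le u).
\end{equation}
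We check \eqref{shape} on five ranges, using $\ell(x)\le4x^2$ for the last two.
\begin{itemize}
\item For $x\le0$, we have $xQ(x)\ge e^{1/u}xe^x\ge-e^{1/u-1}$, while $\ell(x)=-1/e$.
\item For $0\le x\le1/3$, we have $xQ(x)\ge0\ge\ell(x)$, since $c_*>1/3$.
\item For $1/3\le x\le20$, inequality \eqref{tilt} gives $xQ(x)\ge xe^x-O(1/u)$, and \eqref{key} applies.
\item For $20\le x\le2u$, we have $Q(x)\ge Q(x/2)\ge e^{x/4}\ge4x$.
\item For $x\ge2u$, the edge $\delta=x/s$ satisfies \eqref{pass}. Since $\EE_\delta[S\mid S\ge s]\ge n\delta$, we get $q(\delta)\ge\delta/2$. By \eqref{bupper}, $Q(x)\ge x/(2sb)\ge5x$.
\end{itemize}

\smallskip
\textit{Step 3: Margin and Turnout.}
Let $x_i=s\delta_i$. The strength assumption gives $\sum_i\ell(x_i)\ge N(s^2\gamma^2-c_*^2)/(ec_*^2)\ge2\eta N/e$. For large $u$, inequality \eqref{shape} therefore yields
\begin{equation}\label{margin}
M=\frac b{e^{1/3}s}\sum_ix_iQ(x_i)\gtrsim\frac{Nb}s.
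\end{equation}
By the first case of Step 2, each negative term $\delta_iq(\delta_i)$ is at least $-b/s$. So the positive terms sum to at most $M+Nb/s$. An agent with $\delta_i\le\theta$ has $q(\delta_i)\le b$, and any other agent has $q(\delta_i)\le3s\,\delta_iq(\delta_i)$. Hence
\begin{equation}\label{turnout}
\sum_iq(\delta_i)\le Nb+3s(M+Nb/s)\lesssim sM.
\end{equation}

\smallskip
\textit{Step 4: Second Moments.}
Fix $\delta$, and let $Z=S/n-\delta$ and $z=4s/n$. Pointwise,
\[
g^2\le(h+S/n)g\le(h+z+\delta)g+\tfrac12g^2+\tfrac12Z^2\one\{Z>z\}.
\]
We have $\EE_\delta Z^4=O(n^{-2})$, and Hoeffding's inequality gives $\PP_\delta(Z>z)\le e^{-8u}$. By Cauchy--Schwarz and \eqref{crude}, $\EE_\delta[Z^2\one\{Z>z\}]=O(\pi/n)$. Thus $r(\delta)\le2(h+z+\delta)q(\delta)+O(\pi/n)$. Summing over the agents, and using \eqref{turnout} and $zs\ge1$, we get
\[
\sum_ir(\delta_i)\le2(h+z)\sum_iq(\delta_i)+2M+O(N\pi/n)\lesssim(h+s/n)sM+N\pi/n.
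\]

\smallskip
\textit{Step 5: The Error Bounds.}
Lemma \ref{variance}, \eqref{margin} and \eqref{blower} give
\[
\frac{\Var\widetilde W}{M^2}\lesssim\frac{\Lambda(h+s/n)s^2}{Nb}+\frac{\Lambda\pi s^2}{nNb^2}\le\frac{2\Lambda s^2}{N\pi}+\frac{\Lambda n}{N\pi}\le\frac{3\Lambda s^2}{N\pi_0}.
\]
Similarly, by \eqref{turnout} and the definition of $h$,
\[
\frac{\sum_iq(\delta_i)}{M^2}\lesssim\frac{s^2}{Nb}\le\frac{s^2}{Nh\pi}=\max\Big\{\frac{\Lambda s^2}{N\pi},\frac{20s^3}N\Big\}.
\]
Chebyshev's inequality and Lemma \ref{variance} prove the first two claims.

For independent agents, $W$ is a sum of independent terms in $[-1,1]$ with total variance at most $\sum_iq(\delta_i)$. Bernstein's inequality gives
\[
-\log\PP(W\le0)\ge\frac{M^2}{2\sum_iq(\delta_i)+4M/3}\gtrsim\frac Ms\gtrsim\frac{Nb}{s^2}.
\]
When $\Lambda=1$, we have $b\ge h\pi\ge\min\{\pi_0,1/(20s)\}$. This proves the last claim. \qed

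\subsection{Proof for Proposition \ref{crowd}.}\label{crowdproof}

\textit{Step 1: A Fixed Turnout.}
Let $m\ge1$ and $0\le j\le m$. Let $A$ be $j$ plus a sum of $m$ independent signs of mean $\delta$, and let $\xi$ be symmetric and independent of $A$. We claim that the net vote $W=A+\xi$ has error at least
\begin{equation}\label{fixedturnout}
\psi\big(2(j+m\delta)^2/m\big).
\end{equation}
The error equals $\frac12(1-\PP(W>0)+\PP(W<0))$. Since $-W$ has the law of $-A+\xi$, this is at least $\frac12(1-\TV(A,-A))$. The affinity of the laws of $A$ and $-A$ is
\[
B=(1-\delta^2)^{m/2}\Big(\frac{1-\delta}{1+\delta}\Big)^{j/2}\ \sum_{l=0}^{m-j}2^{-m}\sqrt{\binom ml\binom m{l+j}}.
\]
Dividing the $l$-th summand by $2^{-(m-j)}\binom{m-j}l$ gives
\[
\prod_{i=1}^j\frac{m-j+i}{2\sqrt{(m-j-l+i)(l+i)}}\ \ge\ \prod_{i=1}^j\frac{m-j+i}{m-j+2i}\ \ge\ e^{-j^2/m}.
\]
Here we used the AM--GM inequality and $i/(m-j+i)\le j/m$. The divisors add up to $1$, so the sum in $B$ is at least $e^{-j^2/m}$. As $\delta\le1/8$, it follows that $B^2\ge\exp(-2m\delta^2-4j\delta-2j^2/m)$. Le Cam's inequality now gives \eqref{fixedturnout}.

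\smallskip
Let $q_i$ be the probability that agent $i$ publishes when its edge is $\delta$. In a pool of independent agents, the decisions to publish are independent of each other and of the final answers.

\smallskip
\textit{Step 2: Low Turnout.}
Suppose that $\sum_{i>k}q_i<k/\delta$, and take pool (A). The number $m$ of voters has mean at most $k+k/\delta$. Given $m$, the error is at least $\psi(2m\delta^2)$, by \eqref{fixedturnout} with $j=0$ if $m\ge1$ and trivially if $m=0$. By Jensen's inequality, the error is at least $\psi(3k\delta)$.

\smallskip
\textit{Step 3: High Turnout.}
Otherwise there is a set $J\subseteq\{k+1,\dots,N\}$ for which $\bar m=\sum_{i\in J}q_i$ lies in $[k/\delta,k/\delta+1]$. Give edge $1$ to the first $k$ agents, edge $\delta$ to those in $J$, and edge $0$ to the rest. Let $j$ and $m$ count the voters in the first two groups. The net vote $\xi$ of the third group is symmetric and independent of these two groups.

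The count $m$ has mean $\bar m$ and variance at most $\bar m$. So the event $G=\{m\ge\bar m/2\}$ has probability at least $1-4/\bar m\ge1-4\delta\ge1/2$, and $\EE[m\mid G]\le2\bar m$. On $G$ we have $j\le k\le2\delta m\le m$, and \eqref{fixedturnout} bounds the conditional error from below by $\psi(18\delta^2m)$. Since $\delta^2\bar m\le\frac98k\delta$, Jensen's inequality shows that the error is at least
\[
\PP(G)\,\psi(36\delta^2\bar m)\ge(1-4\delta)\,\psi(41k\delta).
\]
This completes the proof. \qed

\end{document}
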